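# Hypergradient Estimation with Redundant Variables: The Limits of Surjective Reparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypergradient of a bilevel program is usually estimated by applying the Implicit Function Theorem (IFT) at an approximate inner solution. After a bijective change of the inner variable, the error of this estimate is still at most linear in the inner error. We determine how far this extends to surjective changes of variable, which describe $d$ unknowns by $d+m$ parameters. We compute the worst-case error on quadratic problems and show that it is either linear or does not tend to zero. A reparameterization that keeps the IFT system invertible and the estimate convergent exists if and only if $d\le\rho(m/2)+1$, where $\rho$ is the Radon–Hurwitz number. This forces $m\ge 2^{(d-1)/2}$. In all other dimensions, a generic reparameterization gives an infinite mean error on every small ball around the solution. We also classify orthogonal symmetries and ReLU rescalings, and show that weight normalization can give a limit of the wrong sign. Where these maps fail, so does every linearly invariant formula built from the same derivatives. Finally, we find the order of damping that restores a linear error.

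## 1 Introduction

Machine learning models often have more parameters than degrees of freedom. Weight normalization (Salimans and Kingma, 2016), matrix factorization (Burer and Monteiro, 2003) and ReLU networks are standard examples. Ye et al. (2024) study how a change of variable affects hypergradient estimation. They cite weight normalization as a motivation and state that surjectivity is enough for their discussion, but they carry out the analysis for bijections. We ask which surjective maps their error bounds extend to.

**Bilevel Optimization.** We consider
$$\min_y\ h(y)=g(x^\star(y),y)\quad\text{s.t.}\quad x^\star(y)=\arg\min_{x\in\mathbb R^d}f(x,y),$$
where $f$ and $g$ are smooth and $f(\cdot,y)$ is strongly convex. We write $F=\nabla_xf$. The subscripts $1$ and $2$ denote derivatives in the inner and outer variables.

**IFT Formula.** The map $\Omega(x,y)=g_2-F_2^\top F_1^{-1}g_1$ equals $\nabla h(y)$ at $x=x^\star(y)$, so its error is $O(\|x-x^\star(y)\|)$. Ye et al. (2024) show that this linear bound holds after any diffeomorphic change of variable. They also show that a preliminary Newton step makes the error quadratic, a property called super efficiency.

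**Surjective Reparameterization.** Let $m\ge1$. Let $x=\phi(z)$ be a smooth map from an open subset of $\mathbb R^{d+m}$ to $\mathbb R^d$, whose Jacobian $J=J(z)$ has rank $d$. Set $Q_\xi=\sum_i\xi_i\nabla^2\phi_i(z)$. The derivatives of $\tilde f=f(\phi(\cdot),\cdot)$ and $\tilde g=g(\phi(\cdot),\cdot)$ are
$$\tilde F=J^\top F,\quad \tilde F_1=J^\top F_1J+Q_F,\quad \tilde F_2=J^\top F_2,\quad \tilde g_1=J^\top g_1,\quad\tilde g_2=g_2 .$$
The Hessian $\tilde F_1$ is singular at solutions, so we write the IFT formula with a pseudo-inverse:
$$\Omega^\phi(z,y)=\tilde g_2-\tilde F_2^\top\tilde F_1^+\tilde g_1=g_2-F_2^\top G\,g_1,\qquad G:=J\tilde F_1^+J^\top. \tag{1}$$

**Contributions and Paper Organization.**

- In Sec. 2, we compute the worst-case error of (1) and identify an obstruction, which we call a blind direction. It defeats every linearly invariant formula.
- In Sec. 3, we prove the main result. Well-posed reparameterizations exist exactly when $d\le\rho(m/2)+1$, and they retain both the linear bound and Newton super efficiency. In all other dimensions the error generically has infinite mean.
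- In Sec. 4, we treat structured maps. A map with strictly convex fibers either has a blind direction or reproduces the formula of a local bijection. This classifies orthogonal symmetries and ReLU rescalings. We also compute the bias of weight normalization.
- In Sec. 5, we show that damping of the order of the residual restores a linear error. At a blind direction, no other order does.

**Related Work.** Super efficiency was introduced by Ablin et al. (2020). Dong et al. (2025) develop Newton-type corrections for strongly convex inner problems. For non-isolated minimizers, Arbel and Mairal (2022) justify the pseudo-inverse formula at exact solutions. Petrulionyte et al. (2024) point out that the linear system in parameter space can be unstable, and differentiate in function space instead.

The closest negative result is an example of Rebjock and Boumal (2023a), in which a Newton step near a curve of minimizers lands arbitrarily far away. Rebjock and Boumal (2023b) show that truncated conjugate gradients avoid the small eigenvalues responsible. The possibility of instability is therefore known. Our contribution is to characterize when it occurs, with an exact dimension threshold and a lower bound for all invariant formulas.

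We use a theorem of Adams, Lax and Phillips (1965). The proof of Prop. 7 adapts an eigenvalue shift of Di Scala and Olmos (2001), and that of Prop. 3 is a special case of Witt's extension argument. Damping proportional to the gradient norm is classical for Newton's method (Li et al., 2004).

**Notation.** We fix $y$ and a point $z^\star$ with $\phi(z^\star)=x^\star:=x^\star(y)$. The inner error $\delta=\|\phi(z)-x^\star\|$ is comparable to $\|F\|$. Bounds $O(\delta)$ are uniform for $z$ near $z^\star$. Let $K=\ker J$ and $E=J^+$, and let the columns of $Z$ be an orthonormal basis of $K$, chosen smoothly in $z$. Set
$$A_\xi=E^\top Q_\xi E,\qquad B_\xi=Z^\top Q_\xi E,\qquad S_\xi=Z^\top Q_\xi Z .$$
Up to sign, $S_\xi$ is the second fundamental form of the fiber of $\phi$ in the normal direction $J^\top\xi$. We have
$$[E\ Z]^\top\tilde F_1[E\ Z]=\begin{pmatrix}F_1+A_F&B_F^\top\\ B_F&S_F\end{pmatrix}. \tag{2}$$
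When this matrix is invertible, $G$ is the upper left block of its inverse.

## 2 Error Analysis and Blind Directions

Formula (1) replaces $F_1^{-1}$ by $G$. The following notion describes how the two can stay apart when the residual $F$ is small.

**Definition 1 (Blind direction).** A vector $c\ne0$ of $\mathbb R^d$ is *blind* at $z$ for the residual $\xi$ if $Q_\xi b=J^\top c$ for some $b\in K$. Equivalently, $c=B_\xi^\top\beta$ for some $\beta\in\ker S_\xi$.

This property is unchanged when $\xi$ or $c$ is multiplied by a nonzero scalar. If no direction is blind for $\xi$, we set
$$\Gamma_\xi=A_\xi-B_\xi^\top S_\xi^+B_\xi .$$

**Proposition 1 (Reduced formula).**

1. If no direction is blind for $F$ and $F_1+\Gamma_F$ is invertible, then $G=(F_1+\Gamma_F)^{-1}$. In particular, $\Omega^\phi(z^\star,y)=\nabla h(y)$.
2. If $c$ is blind for $F$, then $c^\top Gc=0$.

*Proof.* In the first case $\ker S_F\subset\ker B_F^\top$, so $S_FS_F^+B_F=B_F$. The matrix $L_F=E-ZS_F^+B_F$ then satisfies $JL_F=I$, $Z^\top Q_FL_F=0$ and $E^\top Q_FL_F=\Gamma_F$. With $V=F_1+\Gamma_F$, this gives
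$$Q_FL_F=J^\top\Gamma_F,\qquad \tilde F_1L_F=J^\top V. \tag{3}$$
Substituting $J^\top=\tilde F_1L_FV^{-1}$ twice in $G$ yields $G=V^{-1}L_F^\top\tilde F_1L_FV^{-1}=V^{-1}$.

In the second case $\tilde F_1b=J^\top c$. Hence $c^\top Gc=b^\top\tilde F_1b=(Jb)^\top c=0$. ∎

**Worst-Case Error.** We isolate the effect of $\phi$ with the *test problems*
$$f(x,y)=\tfrac12\|x-\bar x-yp\|^2,\qquad g(x,y)=\langle a,x\rangle,\qquad \|a\|,\|p\|\le1,$$
evaluated at the scalar $y=0$. Here $\nabla h=\langle a,p\rangle$, and $\Omega$ is exact at every $x$. Let $\mathcal E(z,\varepsilon)$ be the supremum of $|\Omega^\phi(z,0)-\nabla h|$ over test problems with $\|\phi(z)-\bar x\|\le\varepsilon$. For comparison, always answering $0$ has worst-case error $1$.

Set $\gamma(z)=\infty$ if some direction is blind at $z$, and $\gamma(z)=\sup_{\|\xi\|=1}\|\Gamma_\xi\|_{\rm op}$ otherwise.

**Proposition 2 (Worst-case error).** Let $\gamma=\gamma(z)$ and $\varepsilon>0$. Then
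$$\mathcal E(z,\varepsilon)=\frac{\gamma\varepsilon}{1-\gamma\varepsilon}\ \text{ if }\gamma\varepsilon<1,\qquad \mathcal E(z,\varepsilon)\ge1\ \text{ otherwise.}$$
If $\gamma$ is bounded near $z^\star$, then $\Omega^\phi-\nabla h=O(\delta)$ for every bilevel problem with solution $\phi(z^\star)$.

*Proof.* On test problems $\Omega^\phi=p^\top Ga$, so $\mathcal E=\sup_{\|F\|\le\varepsilon}\|G-I\|_{\rm op}$. If a direction is blind, this is at least $1$ by Prop. 1.

Suppose that none is. Whenever $\theta:=\|\Gamma_F\|_{\rm op}<1$, we have $G=(I+\Gamma_F)^{-1}$. Thus $\|G-I\|_{\rm op}\le\theta/(1-\theta)$, with equality if $-\theta$ is an eigenvalue of $\Gamma_F$. Since $\Gamma_{t\xi}=t\Gamma_\xi$ for all real $t$, equality is attained for every $\theta<\min(1,\gamma\varepsilon)$. This proves the first claim. For the second, $G=F_1^{-1}+O(\delta)$, so $\Omega^\phi=\Omega+O(\delta)$. ∎

**Invariant Formulas.** When $\tilde F_1$ is invertible, (1) does not depend on the linear coordinates chosen for $z$. No formula with this property can handle a blind direction.

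**Definition 2 (Invariant formula).** A function of $(\tilde g_2,\tilde g_1,\tilde F,\tilde F_2,\tilde F_1)$ is *invariant* if it takes the same value at $(\tilde g_2,T^\top\tilde g_1,T^\top\tilde F,T^\top\tilde F_2,T^\top\tilde F_1T)$ for every invertible $T$. No regularity is assumed.

**Proposition 3 (Lower bound for invariant formulas).** Suppose that a direction is blind at $z$. For every $\varepsilon>0$, every invariant formula has worst-case error at least $1/2$ over test problems with $\|\phi(z)-\bar x\|\le\varepsilon$.

The proof, given in the appendix, exhibits problems whose derivatives agree up to a linear map and whose hypergradients fill $(0,1]$.

**Remark 1 (Dependence on $y$).** Letting $\phi$ depend on $y$ cannot reduce $\mathcal E$. On test problems, it adds to $p^\top Ga$ a term independent of $p$. Comparing $p$ with $-p$ shows that the worst-case error is at least that of $\phi(\cdot,0)$.

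## 3 The Radon–Hurwitz Threshold

For $n=2^{4i+j}k$ with $k$ odd and $0\le j\le3$, let $\rho(n)=8i+2^j$. Set $\rho(n)=0$ if $n$ is not an integer. We use the following result.

**Theorem (Adams, Lax and Phillips, 1965).** There exist $d$ real symmetric $m\times m$ matrices whose nontrivial real linear combinations are all invertible if and only if $d\le\rho(m/2)+1$.

### 3.1 Well-Posed Reparameterizations

We call $\phi$ *well posed* at $z^\star$ if two conditions hold for some $\varepsilon>0$:

- the Hessian $\tilde F_1$ at $z^\star$ is invertible for all test problems with $0<\|F\|\le\varepsilon$;
- $\mathcal E(z^\star,\varepsilon)<1$.

Thus we ask only that the IFT system have a unique solution, and that the result beat the answer $0$.

**Proposition 4 (Sharp threshold).**

1. The map $\phi$ is well posed at $z^\star$ if and only if $S_\xi$ is invertible at $z^\star$ for every $\xi\ne0$.
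2. Such maps exist if and only if $d\le\rho(m/2)+1$. They form an open set in the $C^2$ topology.
3. For such a map and any bilevel problem with solution $\phi(z^\star)$, the error of $\Omega^\phi$ is $O(\delta)$. After one Newton step on $\tilde f$, it is $O(\delta^2)$.

*Proof.* Suppose $S_\xi\beta=0$ with $\xi,\beta\ne0$. If $B_\xi^\top\beta=0$, then (2) is singular for every $F\in\mathbb R\xi$. Otherwise $B_\xi^\top\beta$ is blind and $\mathcal E\ge1$. In both cases $\phi$ is not well posed.

Conversely, suppose that all $S_\xi$ with $\xi\neq 0$ are invertible. By compactness of the sphere, $\|S_\xi^{-1}\|_{\rm op}\le C/\|\xi\|$ near $z^\star$. Hence $\gamma$ and $L_F$ are bounded there. The determinant of (2) is $\det S_F\det(F_1+\Gamma_F)$, which is nonzero for small $F\ne0$. Prop. 2 now gives claim 1 and the linear bound.

By (3), the Newton step is $\Delta=-L_F(F_1+\Gamma_F)^{-1}F$. Thus $\Delta=O(\delta)$ and $J\Delta=-F_1^{-1}F+O(\delta^2)$. It follows that $F(\phi(z+\Delta),y)=O(\delta^2)$. The linear bound at $z+\Delta$ completes claim 3.

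Necessity in claim 2 follows from claim 1 and the theorem above. For sufficiency, take matrices $M_1,\dots,M_d$ from the theorem. The surjective map $\phi_i(u,w)=u_i+\frac12w^\top M_iw$ has $S_\xi=\sum_i\xi_iM_i$ at $w=0$. Openness follows again from compactness of the sphere. ∎

Since $2k\le\rho(2^k)\le2k+2$, the least admissible $m$ lies between $2^{(d-1)/2}$ and $2^{\lceil(d+1)/2\rceil}$.

| $d$ | 1 | 2 | 3 | 4–5 | 6–9 | 10 | 11 | 100 |
|---|---|---|---|---|---|---|---|---|
| least $m\ge1$ | 1 | 2 | 4 | 8 | 16 | 32 | 64 | $2^{51}$ |

### 3.2 Beyond the Threshold

Prop. 4 chooses the problem after the point, and it requires an invertible Hessian. We now fix the problem, allow the pseudo-inverse, and draw the approximate solution at random.

We call a blind direction $c=B_\xi^\top\beta$ *simple* if $\ker S_\xi=\mathbb R\beta$ and the linear form $\eta\mapsto\beta^\top S_\eta\beta$ is nonzero.

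**Proposition 5 (Heavy-tailed error).** Let $c$ be a simple blind direction at $z^\star$. Assume that, at $(x^\star,y)$,
$$F_2^\top F_1^{-1}c\ne0,\qquad g_1^\top F_1^{-1}c\ne0. \tag{4}$$
There are $\kappa,C,r_0>0$ such that, for $z$ uniform in the ball of radius $r\le r_0$ around $z^\star$,
$$\mathbb P\big(\|\Omega^\phi(z,y)-\nabla h(y)\|>t\big)\ge\kappa\,\frac rt\qquad\text{for all }t\ge Cr. \tag{5}$$
In particular, the mean error is infinite for every such $r$.

**Proposition 6 (Generic failure).** Let $d>\rho(m/2)+1$. Fix any bilevel problem with $g_1\neq0$ and $F_2\ne0$ at $(x^\star,y)$, and fix the Jacobian $J(z^\star)$. There is a Lebesgue-null set of $d$-tuples of symmetric matrices such that (5) holds for every $\phi$ whose Hessians $(\nabla^2\phi_i(z^\star))_i$ lie outside it.

Both proofs are in the appendix. The topological obstruction forces an eigenvalue of $S_\xi$ to vanish. Generically it crosses zero, which creates a hypersurface of poles of $\Omega^\phi$ accumulating at $z^\star$. By Prop. 4, the conclusion of Prop. 6 is false whenever $d\le\rho(m/2)+1$, so the threshold is exact for this statement too.

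## 4 Structured Reparameterizations

The maps used in practice are not generic, so they need a separate analysis.

### 4.1 Convex Fibers and Symmetries

We say that the fiber is *strictly convex* at $z$ if $S_{\xi_0}$ is definite for at least one $\xi_0$.

**Proposition 7 (Rigidity).** Suppose that the fiber is strictly convex at $z$. Then no direction is blind at $z$ if and only if $K$ has a complement $W$ with
$$w^\top Q_\xi b=0\qquad\text{for all }\xi\in\mathbb R^d,\ w\in W,\ b\in K. \tag{6}$$
In that case $\gamma(z)<\infty$. Moreover, let $L$ be the right inverse of $J$ with range $W$. Then $\Omega^\phi(z,y)$ equals the IFT formula of the local bijection $\psi(u)=\phi(z+Lu)$ at $u=0$, whenever the latter is defined.

*Proof.* Suppose that no direction is blind. Let $W=(Q_{\xi_0}K)^\perp$, which is a complement of $K$ because $S_{\xi_0}$ is invertible. Fix $\xi$. Simultaneous diagonalization of $S_\xi$ and the definite matrix $S_{\xi_0}$ gives a basis of $K$ whose elements $b$ each satisfy $Q_{\xi-s\xi_0}b\perp K$ for some real $s$. This vector lies in the range of $J^\top$, and it must vanish because no direction is blind. Hence $w^\top Q_\xi b=s\,w^\top Q_{\xi_0}b=0$ for $w\in W$.

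Conversely, under (6), a vector $Q_\xi b$ orthogonal to $K$ is also orthogonal to $W$, so it is zero.

Finally, $L_\xi-L$ has range in $K$. By (3) and (6), $\Gamma_\xi=L^\top Q_\xi L_\xi=L^\top Q_\xi L$, which is linear in $\xi$. At $u=0$, the map $\psi$ has Jacobian $I$ and $f\circ\psi$ has Hessian $F_1+\Gamma_F$. Prop. 1 concludes. ∎

In this class, redundancy therefore brings no gain over the localized bijections of Ye et al. (2024).

**Linear Symmetries.** Suppose that $\ker J(z)=\mathfrak gz$ on an open set, where $\mathfrak g$ is the Lie algebra of a matrix group. Differentiating $\xi^\top J(z)Xz=0$ gives the standard identity (see Kunin et al., 2021)
$$Q_\xi Xz=-X^\top J^\top\xi,\qquad X\in\mathfrak g. \tag{7}$$
Condition (6) then reads $\mathfrak gW\subset K$.

**Proposition 8 (Orthogonal symmetries).** Suppose that the group is a compact group of orthogonal matrices, and let $W=(\mathfrak gz)^\perp$. No direction is blind at $z$ if and only if $\mathfrak gW\perp W$, that is, if and only if the representation is polar in the sense of Dadok (1985).

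*Proof.* Elements of $\mathfrak g$ are skew-symmetric. Hence $z\perp K$, and $z=J^\top\xi_0$ for some $\xi_0$. By (7), $Q_{\xi_0}$ is the identity on $K$. So the fiber is strictly convex, and $K^\perp$ is the only possible $W$ in (6). The orbit of $z$ has maximal dimension, because this dimension is constant on an open set. At such a point, $\mathfrak gW\perp W$ is the definition of polarity. ∎

For example, take $\phi(U)=UU^\top$ on invertible $n\times n$ matrices. Then $W=\{MU:M=M^\top\}$, and $\mathfrak gW\perp W$ says that all symmetric matrices commute. For $n\ge2$, there is a blind direction at every $U$.

**ReLU Networks.** Consider a finite directed acyclic graph whose sources are inputs, whose sinks are outputs, and whose other vertices are hidden neurons. Let $z$ be the vector of edge weights, all nonzero. The network function is unchanged if we multiply the incoming weights of a hidden neuron by $t>0$ and divide its outgoing weights by $t$. Let $\mathfrak g$ generate these rescalings. Let $\phi$ give local coordinates on the space of orbits, so that $\ker J=\mathfrak gz$.

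**Proposition 9 (ReLU rescalings).** The fibers of $\phi$ are strictly convex. No direction is blind at $z$ if and only if every hidden neuron has exactly one incoming and one outgoing edge.

The surviving maps are the Hadamard products $x_i=z_{i1}\cdots z_{i\ell}$, where $\ell$ may depend on $i$. For these, $W$ scales the factors of each $x_i$ equally. Hence $\psi_i(u)=x_i(1+u_i/(\ell x_i))^\ell$ and
$$\Gamma_\xi=\operatorname{diag}\big((1-1/\ell)\,\xi_i/x_i\big).$$
As $\ell\to\infty$, this becomes the formula of the exponential reparameterization of Ye et al. (2024). Hadamard products also show that the null set in Prop. 6 cannot be removed.

### 4.2 Weight Normalization

Let $\phi(s,w)=sw/\|w\|$, with $d\ge2$, $s\ne0$ and $w\neq 0$. The fibers are straight lines, and almost every residual has a blind direction.

**Proposition 10 (Bias of weight normalization).** Let $\Pi$ be the orthogonal projector onto $\phi(z)^\perp$, and let $c=\Pi F$. For $z$ near $z^\star$ with $c\ne0$, the Hessian $\tilde F_1$ is invertible and
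$$\Omega^\phi(z,y)-\nabla h(y)=\frac{(F_2^\top F_1^{-1}c)\,(c^\top F_1^{-1}g_1)}{c^\top F_1^{-1}c}+O(\delta).$$

*Proof.* The kernel $K$ is spanned by $b=(0,w)$, and $J^\top\xi=(\langle\xi,w\rangle,\,s\Pi\xi)/\|w\|$. By (7), $Q_\xi b=-J^\top\Pi\xi$. Thus $S_F=0$ and $B_F^\top=-c/\|w\|$. With $P=F_1+A_F\succ0$, block inversion of (2) gives
$$G=P^{-1}-\frac{P^{-1}cc^\top P^{-1}}{c^\top P^{-1}c}.$$
Replacing $P$ by $F_1$ changes this by $O(\delta)$, uniformly in $c$. ∎

**Ridge Regression.** The leading term does not depend on the size of the residual. Consider
$$f(x,y)=\tfrac12(x_1-2)^2+\tfrac12(2x_2-\tfrac52)^2+\tfrac12e^y\|x\|^2,\qquad g(x)=x_1-2x_2$$
at $y=0$. At the solution $x^\star=(1,1)$, we have $F_2=(1,1)$ and $F_1=\operatorname{diag}(2,5)$. The line spanned by $c$ tends to $\mathbb R(1,-1)$, so the bias tends to $27/70$. Along every sequence $z\to z^\star$ with $\Pi F\ne0$,
$$\Omega^\phi(z,0)\to\frac27,\qquad\text{whereas}\qquad\nabla h(0)=-\frac1{10}.$$

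## 5 Comparison with Damping

By Prop. 3, a remedy that uses the same derivatives must give up linear invariance. The simplest one replaces $\tilde F_1^+$ by $(\tilde F_1+\lambda I)^{-1}$ in (1).

**Proposition 11 (Order of damping).**

1. Let $\theta>\max_{\|\xi\|=1}\|S_\xi\|_{\rm op}$ at $z^\star$. For $F\ne0$, the choice $\lambda=\theta\|F\|$ gives error $O(\delta)$ for every bilevel problem.
2. Suppose that a direction is blind at $z$ for the unit residual $\xi$. Let $\lambda(\varepsilon)\ge0$ give an invertible system and error $O(\varepsilon)$, uniformly over test problems with $F=\varepsilon\xi$. Then $\lambda(\varepsilon)/\varepsilon$ stays between two positive constants as $\varepsilon\to0$.

## Conclusion

Surjectivity is enough for the reparameterized IFT formula to be correct at exact solutions, but it gives no error bound near them. The linear bound and Newton super efficiency extend to an open set of surjective maps exactly when $d\le\rho(m/2)+1$, which requires exponentially many redundant variables.

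Our lower bounds concern exact linear solves and invariant formulas. They do not apply to early-stopped solvers, to penalties on $z$ that break the redundancy, or to methods that differentiate directly in $x$. A geometric description of all maps with locally bounded $\gamma$, beyond the cases of Props. 4 and 7, remains open.

## Appendix A: Proof of Propositions

### Proof of Proposition 3

Rescale so that $Q_\xi b=J^\top c$ with $b\in K$, $\|c\|=1$ and $\|\xi\|\le\varepsilon$. For $s\in(0,1]$, take $a=p=sc$. Then
$$\nabla h=s^2,\qquad \tilde g_2=0,\qquad \tilde g_1=-\tilde F_2=sJ^\top c.$$
We choose the residual so that an invariant formula returns the same value for all $s$. Its worst-case error is then at least $1/2$.

*Case 1: $c$ and $\xi$ are linearly independent.* Take $F=\xi$ and write $H=\tilde F_1=J^\top J+Q_\xi$. Then $Hb=J^\top c$ and $b^\top Hb=0$. Since $J$ is onto, there is $b'$ with $\langle c,Jb'\rangle=1$ and $\langle\xi,Jb'\rangle=0$. In particular $b^\top Hb'=1$. Subtracting a multiple of $b$ leaves $Jb'$ unchanged, so we may assume $b'^\top Hb'=0$.

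The space is the direct sum of $\operatorname{span}(b,b')$ and its $H$-orthogonal complement. Let $T$ be the identity on this complement, with $Tb=b/s$ and $Tb'=sb'$. Then $T^\top HT=H$.

The linear form $J^\top c=Hb$ vanishes on $b$ and on the complement, so $T^\top J^\top c=sJ^\top c$. The form $J^\top\xi$ vanishes on $b$ and $b'$, so $T^\top J^\top\xi=J^\top\xi$. Thus $T$ maps the data for $s=1$ to the data for $s$.

*Case 2: $\xi=\alpha c$.* Take $F=s\xi$ and $H_s=J^\top J+sQ_\xi$. The vectors $\tilde g_1$, $\tilde F$ and $\tilde F_2$ equal $H_sb$, $\alpha H_sb$ and $-H_sb$.

The rank of $H_s$ is constant outside a finite set of values of $s$. After shrinking $\xi$ and rescaling $b$, it is constant on $(0,1]$. The inertia is then constant too.

As in Case 1, there is $b_s'$ with $b^\top H_sb_s'=1$ and $b_s'^\top H_sb_s'=0$. The $H_s$-orthogonal complements of $\operatorname{span}(b,b_s')$ all have the same inertia. By Sylvester's law they are isometric, so there is an invertible $T$ with $Tb=b$ and $T^\top H_1T=H_s$. Then $T^\top H_1b=H_sb$, and $T$ again maps the data for $s=1$ to the data for $s$. ∎

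### Proof of Proposition 5

Normalize $\|\xi\|=\|\beta\|=1$. The residual $F$ and $w=Z(z^\star)^\top(z-z^\star)$ are smooth coordinates near $z^\star$. Write $F=\varepsilon\eta$ with $\|\eta\|=1$. The matrices
$$P=F_1+\varepsilon A_\eta,\qquad \Sigma=S_\eta-\varepsilon B_\eta P^{-1}B_\eta^\top$$
are smooth functions of $(\varepsilon,\eta,w)$ near the base point $(0,\xi,0)$. If $\varepsilon>0$ and $\Sigma$ is invertible, block inversion of (2) gives
$$G=P^{-1}+\varepsilon P^{-1}B_\eta^\top\Sigma^{-1}B_\eta P^{-1}.$$

*The pole.* At the base point, $\Sigma=S_\xi$ has the simple eigenvalue $0$. It extends to a smooth eigenvalue $\tau$ with smooth unit eigenvector $\hat\beta$. For $\tau\ne0$ we have $\Sigma^{-1}=\hat\beta\hat\beta^\top/\tau+O(1)$. Also, $g_2-F_2^\top P^{-1}g_1=\nabla h+O(\varepsilon)$. Therefore
$$\Omega^\phi-\nabla h=-\frac\varepsilon\tau\,\big(F_2^\top P^{-1}B_\eta^\top\hat\beta\big)\big(g_1^\top P^{-1}B_\eta^\top\hat\beta\big)+O(\varepsilon).$$
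By (4), both factors are nonzero at the base point, where $\tau=0$. Hence there are $\kappa_1>0$ and a neighborhood $\mathcal U$ of the base point on which
$$\|\Omega^\phi-\nabla h\|\ge\kappa_1\varepsilon/|\tau|\qquad(\varepsilon>0,\ \tau\ne0).$$

*Its volume.* At the base point, the derivative of $\tau$ in $\eta$ is the form $\eta'\mapsto\beta^\top S_{\eta'}\beta$. This form is nonzero and vanishes at $\xi$, so it is nonzero on the tangent space $\xi^\perp$ of the sphere. After shrinking $\mathcal U$, we can use coordinates $(\varepsilon,\tau,\zeta,w)$ centered at the base point, with $\zeta\in\mathbb R^{d-2}$. In these coordinates, Lebesgue measure in $z$ has density at least a constant times $\varepsilon^{d-1}$.

Consider the box
$$\kappa_2r\le\varepsilon\le2\kappa_2r,\qquad\|w\|\le\kappa_2r,\qquad\|\zeta\|\le\kappa_2,\qquad0<|\tau|<\kappa_1\kappa_2r/t.$$
Take $\kappa_2$ and $r_0$ small and $C$ large. For $r\le r_0$ and $t\ge Cr$, the box lies in $\mathcal U$ and its image lies in the ball of radius $r$. The error exceeds $t$ on it, and its volume is at least a constant times $r^{d+m}\cdot r/t$. This proves (5). Integrating over $t$ shows that the mean is infinite. ∎

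### Proof of Proposition 6

Once $J$ is fixed, the linear maps $\xi\mapsto A_\xi,B_\xi,S_\xi$ are linear coordinates on the space of Hessians at $z^\star$.

We use the transversality theorem (Guillemin and Pollack, 1974, Ch. 2). It states that if a smooth family of maps is jointly a submersion, then almost every member is transverse to a given submanifold.

The symmetric matrices of corank $k$ form a submanifold. Its tangent space at $M$ consists of the forms that vanish on $\ker M$. The map $(S,\xi)\mapsto S_\xi$ is a submersion for $\xi\ne0$. Hence almost every $S$ has the following property:

$(*)$ For each $\xi\ne0$, the map $\eta\mapsto S_\eta|_{\ker S_\xi}$ is onto the quadratic forms on $\ker S_\xi$.

Fix such an $S$. Since $d>\rho(m/2)+1$, some $S_{\xi'}$ with $\xi'\ne0$ has corank $k\ge1$. For $\eta$ near $\xi'$, take the $k\times k$ Schur complement of $S_\eta$ onto $\ker S_{\xi'}$. It has the same corank as $S_\eta$ and vanishes at $\xi'$. Its differential there is the map in $(*)$. It therefore takes every small symmetric value, including values of corank one.

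We obtain $\xi\ne0$ with $\ker S_\xi=\mathbb R\beta$. By $(*)$ at $\xi$, the form $\eta\mapsto\beta^\top S_\eta\beta$ is nonzero.

For this $S$, the linear map $B\mapsto c=B_\xi^\top\beta$ is onto $\mathbb R^d$. Since $F_2\neq 0$ and $g_1\ne0$, condition (4) excludes two proper subspaces, so it holds for almost every $B$. The set of $(A,B,S)$ having a simple blind direction that satisfies (4) is semialgebraic, hence measurable. It has full measure by Fubini's theorem, and Prop. 5 applies on it. ∎

### Proof of Proposition 9

An invertible diagonal change of $z$ preserves blind directions and strict convexity, and commutes with $\mathfrak g$. We may therefore take $z=(1,\dots,1)$.

For a hidden neuron $v$, let $k_v$ equal $1$ on its incoming edges, $-1$ on its outgoing edges, and $0$ elsewhere. Then $K=\operatorname{span}(k_v)$ and $\mathfrak g=\{\operatorname{diag}(k):k\in K\}$.

The indicator of any source-to-sink path is orthogonal to $K$. The sum $\pi$ of these indicators has positive entries, and $\pi=J^\top\xi_0$ for some $\xi_0$. By (7), $k^\top Q_{\xi_0}k=-\sum_e\pi_ek_e^2$ on $K$, so the fiber is strictly convex. By Prop. 7, no direction is blind if and only if $K$ has a complement $W$ with $K\odot W\subset K$, where $\odot$ is the entrywise product.

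Suppose that $W$ exists, and let $w\in W$. Let the edge $e$ enter a hidden neuron $v$, and let $e'$ leave it. Pairing $k_v\odot w\in K$ with a source-to-sink path through $e$ and $e'$ gives $w_e=w_{e'}$.

Partition the edges into *blocks*, using the equivalence relation generated by sharing a hidden neuron. Each $w\in W$ is constant on blocks. Hence
$$\#\text{edges}=\dim K+\dim W\le\#\text{hidden neurons}+\#\text{blocks}.$$
Every hidden neuron has an incoming edge, and every block contains an edge entering a sink. Counting edges by their heads, the inequality forces every hidden neuron to have exactly one incoming edge. Counting by tails gives exactly one outgoing edge.

Conversely, under this degree condition the blocks are paths, and $K$ consists of the vectors that sum to zero on each path. The span $W$ of the path indicators is a complement of $K$ with $K\odot W\subset K$. ∎

### Proof of Proposition 11

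Damping adds $\lambda\operatorname{diag}(E^\top E,I)$ to (2). Let $G_\lambda=J(\tilde F_1+\lambda I)^{-1}J^\top$. If $S_F+\lambda I$ is invertible, set
$$V_\lambda=F_1+A_F+\lambda E^\top E-B_F^\top(S_F+\lambda I)^{-1}B_F.$$
The damped system is then invertible exactly when $V_\lambda$ is, and in that case $G_\lambda=V_\lambda^{-1}$.

In claim 1, $\|(S_F+\lambda I)^{-1}\|_{\rm op}=O(1/\|F\|)$ near $z^\star$. Hence $V_\lambda=F_1+O(\delta)$, and the bound follows.

In claim 2, $G_\lambda=I+O(\varepsilon)$ is invertible for small $\varepsilon$. By Jacobi's complementary minor identity, so is $S_F+\lambda I$. Put $\theta=\lambda/\varepsilon$, which is nonzero because $S_\xi$ is singular. The relation $V_\lambda=I+O(\varepsilon)$ says that
$$\theta E^\top E-B_\xi^\top(S_\xi+\theta I)^{-1}B_\xi$$
stays bounded. The norm of this matrix tends to infinity as $\theta\to\infty$. As $\theta\to0$, the matrix equals $-\theta^{-1}B_\xi^\top\Pi_0B_\xi+O(1)$, where $\Pi_0$ is the orthogonal projector onto $\ker S_\xi$. A blind direction means $\Pi_0B_\xi\ne0$, so the norm tends to infinity in this limit too. Thus $\theta$ stays between two positive constants. ∎
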